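\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Gin}{\Gamma_{\rm in}}
\newcommand{\Gout}{\Gamma_{\rm out}}
\newcommand{\lin}{\lambda_{\rm in}}
\newcommand{\lout}{\lambda_{\rm out}}

\title{\LARGE \bf
Exact Limits of Positive Regulation of Scalar Semilinear Reaction-Convection-Diffusion Equations by Boundary Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A scalar semilinear reaction-convection-diffusion equation is considered on a bounded Lipschitz domain of any dimension, with a controlled inlet and finitely many outlet measurements. The concentration must converge exponentially to a steady profile with positive feed, without falling below that profile and without using a negative feed. Both constraints must persist under small unmeasured nonnegative sources. First, we prove that no feedback law gives a decay rate above the smaller of two principal eigenvalues, those of the linearized equation with a Dirichlet condition on the inlet and on the outlet. Next, we prove that every smaller positive rate is achieved by a finite-dimensional controller, with finitely many suitably chosen actuators and sensors, on any compact set of initial profiles that open-loop controls can regulate. The controller is linear and time-invariant after a start-up phase, which is not needed locally. For the axial dispersion tubular reactor with any positive $C^1$ kinetics, solvability is decided by a scalar shooting function.
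\end{abstract}

\section{INTRODUCTION}
Many processes have to be brought to an operating point from one side. In a tubular reactor \cite{Winkin2000}, for instance, an excess of reactant should be removed quickly, but the concentration should nowhere drop below the level that production requires. The deviation from the operating profile is then the state of a positive system, and the feedback must keep it nonnegative. This is difficult because the controller acts at the inlet and only sees the outlet. It has to cut the feed without measuring how much reactant is left where it acts.

Piengeon and Winkin \cite{PW} study positive regulation to zero of the linear axial dispersion reactor. They solve an optimal design problem for proportional inlet feedback, characterize the stability of an observer-based law, and propose the positive control of nonlinear reactors as a research direction. Their nonnegative inputs can slow the decay but cannot accelerate it. They also recall that a positive observer cannot positively stabilize an unstable plant; see \cite{Rami2011} and the references in \cite{PW}. For finite-dimensional discrete-time plants, Ohlin, Rantzer and Tegling \cite{Ohlin2026} have shown that this obstruction can be avoided by initializing the observer below the state.

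For distributed systems, positive stabilization by state feedback is studied in \cite{Abouzaid2010}. Yevgenieva et al.\ \cite{Yev2026} obtain an invariant region and the decay rate for a reactor with power-law kinetics under proportional feedback of the inlet value, and they observe that this rate saturates at high gain. Open-loop control under positivity constraints is treated in \cite{LTZ2017,Pighin2018}, and steady states are identified as barriers to such controls in \cite{Pouchol2019,Ruiz2020}. Finite-dimensional output feedback is well developed when the state is unconstrained \cite{Katz2020,Lhachemi2021}. We know of no result that determines what boundary output feedback can achieve when the whole profile has to stay nonnegative.

The goal of this paper is to settle that question for scalar semilinear equations in any space dimension, around a steady profile with positive feed. Let $\lin$ and $\lout$ be the principal eigenvalues of the linearized equation with a Dirichlet condition on the inlet and on the outlet, respectively, and let $\lambda_*=\min(\lin,\lout)$. Let $\mathcal A$ be the set of initial deviations that some open-loop control brings to zero within the constraints. We prove that no law with finitely many sensors, however nonlinear or time-varying, has a decay rate above $\lambda_*$ if it tolerates small nonnegative sources (Theorem~\ref{th:limit}). Conversely, every rate in $(0,\lambda_*)$ is achieved on every compact subset of $\mathcal A$ by a finite-dimensional controller, with enough actuators and sensors (Theorems~\ref{th:linear} and~\ref{th:main}). Thus the best rate and the largest region can be approached simultaneously. In one dimension, one actuator and one sensor suffice, and the conditions become explicit (Theorem~\ref{th:reactor}).

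The main difficulty is that heat kernels are exponentially small at short times, so that an arbitrarily accurate approximation of a safe controller may be unsafe. We construct a closed loop whose positivity does survive approximation. The construction uses the Youla parametrization \cite{Youla1976} and a slow dominant mode, a device familiar from the synthesis of nonnegative impulse responses \cite{Darbha2003}. The start-up phase observes first and steers afterwards, as in \cite{Sontag1981}.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:limits} establishes the limits. Sections~\ref{sec:linear} and~\ref{sec:nonlinear} construct the controllers for linear and nonlinear plants. Section~\ref{sec:reactor} treats the tubular reactor, and Section~\ref{sec:conclusion} concludes.

We write $X=C(\overline\Omega)$, with supremum norm $\|\cdot\|$ and nonnegative cone $X_+$. For $v\in X$, $v>0$ means $\min v>0$. The inner product of $\mathrm L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$, and $*$ is convolution in time on $[0,\infty)$. Boundary integrals use the surface measure, which is the counting measure in one dimension. We set
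\[
\|h\|_{\infty,\sigma}=\sup_{t\ge0}e^{\sigma t}\|h(t)\|,\quad
\|h\|_{1,\sigma}=\int_0^\infty\! e^{\sigma t}\|h(t)\|\,dt .
\]
The letter $M$ denotes constants that may change from line to line.

\section{MODEL AND PROBLEM FORMULATION}\label{sec:model}
The axial dispersion reactor with kinetics $r$ and Peclet number $Pe>0$ is described by
\begin{equation}\label{eq:reactor}
\begin{gathered}
\partial_tc=\tfrac1{Pe}\partial_\zeta^2c-\partial_\zeta c-r(c),\quad 0<\zeta<1,\\
c(0,t)-\tfrac1{Pe}\partial_\zeta c(0,t)=c_{in}(t),\quad \partial_\zeta c(1,t)=0,
\end{gathered}
\end{equation}
and $c(1,t)$ is measured. Let $\bar c$ be a steady profile with feed $\bar u$. In the variables $x=c-\bar c$ and $u=c_{in}-\bar u$, the requirements $c\ge\bar c$ and $c_{in}\ge0$ read
\begin{equation}\label{eq:constraints}
x\ge0,\qquad u\ge-\bar u .
\end{equation}
We study these constraints for the more general system
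\begin{equation}\label{eq:system}
\begin{aligned}
\partial_tx&=D\Delta x-V\cdot\nabla x+f(\zeta,x)+w&&\text{in }\Omega,\\
D\partial_\nu x+ax&=1_{\Gin}u&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
with $x(0)=x_0\in X$ and with finitely many outputs
\begin{equation}\label{eq:output}
y=Cx=\Big(\int_{\Gout}c_jx\Big)_{1\le j\le l},\quad c_j\in \mathrm L^\infty(\Gout).
\end{equation}
The input $u(t,\zeta)$ is measurable and bounded on bounded time intervals. The unmeasured source $w$ is continuous on $[0,\infty)\times\overline\Omega$.

\textbf{Standing Assumption:} $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, and $\Gin,\Gout$ are nonempty relatively open subsets of $\partial\Omega$. The constants $D$ and $\bar u$ are positive, $V\in \mathrm L^\infty(\Omega)^d$ and $0\le a\in \mathrm L^\infty(\partial\Omega)$. The functions $f$ and $\partial_xf$ are continuous on $\overline\Omega\times\mathbb R$, and $f(\cdot,0)=0$.

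A \emph{feedback law} is any map from output signals to input signals.

\begin{definition}\label{def:reg}
A feedback law \emph{positively regulates} $\mathcal K\subset X_+$ \emph{at rate} $\omega>0$ if there are $M,w_0>0$ with the following property. For $x_0\in\mathcal K$ and $0\le w\le w_0$, the closed loop has a global solution, and every such solution satisfies \eqref{eq:constraints}. If $w=0$, it also satisfies $\|x(t)\|\le Me^{-\omega t}\|x_0\|$.
\end{definition}

We denote by $\mathcal A$ the set of $x_0\in X_+$ for which some input gives, with $w=0$, a global solution that satisfies \eqref{eq:constraints} and tends to $0$ in $X$. Every positively regulated set lies in $\mathcal A$. The problem is to determine which sets and which rates are achievable.

Write $f=qx+f_1$ with $q=\partial_xf(\cdot,0)$, and define on $\mathrm H^1(\Omega)$
\[
\mathfrak a(x,v)=\int_\Omega\big(D\nabla x\cdot\nabla v+(V\cdot\nabla x-qx)v\big)+\int_{\partial\Omega}axv .
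\]
Let $-A$ be the associated operator and $T(t)=e^{tA}$. We use the following known facts \cite{Daners2000,Nittka2011,AtEG2020}. They also hold for the transposed form, whose kernel is $k(t,\xi,\zeta)$.
\begin{itemize}
\item[\textbf{(A)}] $T$ is a $C_0$-semigroup on $X$. Its kernel $k(t,\zeta,\xi)$ is continuous and strictly positive on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and $k\le Mt^{-d/2}e^{-|\zeta-\xi|^2/(Mt)}$ for $t\le1$.
\item[\textbf{(B)}] $-A$ and its transpose have a common real eigenvalue $\lambda$, called principal, with strictly positive eigenfunctions in $X\cap \mathrm H^1(\Omega)$. Consequently $k\le Me^{-\lambda t}$ for $t\ge1$.
\end{itemize}
By \textbf{(A)}, the operator $B(t)u=\int_{\Gin}k(t,\cdot,\xi)u(\xi)$ from $\mathrm L^\infty(\Gin)$ to $X$ has norm $O(t^{-1/2})$ as $t\to0$. Solutions of \eqref{eq:system} are continuous weak solutions or, equivalently, continuous solutions of
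\begin{equation}\label{eq:mild}
x=Tx_0+T*(f_1(x)+w)+B*u .
\end{equation}
The contraction principle gives local existence, uniqueness, continuation while $x$ is bounded, and locally Lipschitz dependence on $(x_0,u,w)$ in supremum norms. Since $T(t)$ and $B(t)$ are compact for $t>0$, uniform bounds on $x,u,w$ over $[0,\tau]$ confine $x(\tau)$ to a compact subset of $X$.

\begin{lemma}\label{lem:comparison}
Let $(x,u,w)$ and $(\tilde x,\tilde u,\tilde w)$ solve \eqref{eq:system} on $[0,t_1]$. Let $L$ be a Lipschitz constant of $f$ on an interval containing their values, and let $\delta\ge0$. Suppose that $x(0)\le\tilde x(0)$, $w\le\tilde w$, and $u\le\tilde u$ almost everywhere on the part of $(0,t_1)\times\Gin$ where $x>\tilde x+\delta$. Then $x\le\tilde x+\delta e^{Lt}$.
\end{lemma}
\begin{proof}
Test the difference of the equations with $h=(x-\tilde x-\delta e^{Lt})_+$. The boundary and source terms have a favorable sign, so
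\[
\tfrac12\tfrac{d}{dt}\|h\|_2^2+D\|\nabla h\|_2^2\le\|V\|_\infty\|\nabla h\|_2\|h\|_2+L\|h\|_2^2 .
\]
Since $h(0)=0$, Gronwall's inequality gives $h=0$.
\end{proof}

For $\Gamma\in\{\Gin,\Gout\}$ and $\theta\ge0$, replace $a$ by $a+\theta1_\Gamma$. Let $\lambda_\theta$ be the resulting principal eigenvalue, and let $\varphi_\theta,\psi_\theta$ be the direct and transposed eigenfunctions, normalized in $\mathrm L^2(\Omega)$.

\begin{lemma}\label{lem:eigen}
As $\theta\to\infty$, $\lambda_\theta$ increases to a finite limit $\lambda_\Gamma$, and $\varphi_\theta,\psi_\theta\to0$ in $\mathrm L^2(\Gamma)$. Along a sequence, $\varphi_\theta,\psi_\theta$ converge in $\mathrm L^2(\Omega)$ to functions $\varphi_\infty,\psi_\infty$ that are positive in $\Omega$. The number $\lambda_\Gamma$ is the unique eigenvalue with a positive eigenfunction of $\mathfrak a$ restricted to $\{v\in \mathrm H^1(\Omega):v|_\Gamma=0\}$.
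\end{lemma}
\begin{proof}
Monotonicity follows from the identity $(\lambda_{\theta'}-\lambda_\theta)\langle\varphi_{\theta'},\psi_\theta\rangle=(\theta'-\theta)\int_\Gamma\varphi_{\theta'}\psi_\theta$. Fix $0\ne\chi\in C_c^\infty(\Omega)$. Testing the equation of $\varphi_\theta$ with $\chi^2/\varphi_\theta$ and completing the square gives
\[
\lambda_\theta\int_\Omega\chi^2\le\int_\Omega\Big(\frac{|2D\nabla\chi+\chi V|^2}{4D}-q\chi^2\Big),
\]
so the limit is finite. The identity $\mathfrak a(\varphi_\theta,\varphi_\theta)+\theta\int_\Gamma\varphi_\theta^2=\lambda_\theta$ now bounds $\varphi_\theta$ in $\mathrm H^1(\Omega)$ and gives $\int_\Gamma\varphi_\theta^2=O(1/\theta)$. The same holds for $\psi_\theta$. Weak limits in $\mathrm H^1(\Omega)$ are therefore normalized nonnegative eigenfunctions of the restricted form and of its transpose. They are positive in $\Omega$ by Harnack's inequality. Pairing any positive eigenfunction with $\psi_\infty$ proves uniqueness.
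\end{proof}

We write $\lin,\lout$ for the two limits, and $\lambda_*=\min(\lin,\lout)$.

\begin{remark}
(i) The target $\bar c=0$ of \cite{PW} has $\bar u=0$. By Lemma~\ref{lem:comparison}, every admissible trajectory then lies above the uncontrolled one. This is why we assume $\bar u>0$.\\
(ii) For a linear time-invariant loop, positivity of $x$ for all $x_0\ge0$ implies positivity for all $w\ge0$, by superposition. Definition~\ref{def:reg} asks general laws to keep this tolerance for small $w$.
\end{remark}

\section{LIMITS OF POSITIVE REGULATION}\label{sec:limits}
We first show that some nonnegative sources are invisible at the outlet.

\begin{lemma}\label{lem:hidden}
Let $s<-\lout$ not be an eigenvalue of $A$. For any sensors \eqref{eq:output}, there is $h\in X$, $h>0$, such that $v=(s-A)^{-1}h$ satisfies $Cv=0$ and $\min v<0$.
\end{lemma}
\begin{proof}
We may assume that the $c_j$ are linearly independent. Suppose that the convex set $\{C(s-A)^{-1}h:h>0\}\subset\mathbb R^l$ does not contain $0$. By separation, some nonzero combination $\hat c$ of the $c_j$ satisfies $\int_{\Gout}\hat c\,(s-A)^{-1}h\ge0$ for all $h\in X_+$. By the Fredholm alternative, there is $\pi\in \mathrm H^1(\Omega)$, $\pi\ne0$, with
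\[
s\langle v,\pi\rangle+\mathfrak a(v,\pi)=\int_{\Gout}\hat cv,\qquad v\in \mathrm H^1(\Omega).
\]
The choice $v=(s-A)^{-1}h$ shows that $\pi\ge0$. The choice $v=\varphi_\theta$, for $\Gamma=\Gout$, gives
\[
(s+\lambda_\theta)\langle\varphi_\theta,\pi\rangle=\int_{\Gout}(\hat c+\theta\pi)\varphi_\theta\ge\int_{\Gout}\hat c\varphi_\theta .
\]
By Lemma~\ref{lem:eigen}, $(s+\lout)\langle\varphi_\infty,\pi\rangle\ge0$, which is false. Hence $Cv=0$ for some $h>0$. Finally, $(s+\lambda_0)\langle v,\psi_0\rangle=\langle h,\psi_0\rangle>0$ and $s+\lambda_0<0$, so $v$ takes a negative value.
\end{proof}

\begin{theorem}\label{th:limit}
If a feedback law with outputs of the form \eqref{eq:output} positively regulates a neighborhood of $0$ in $X_+$ at rate $\omega>0$, then $\omega\le\lambda_*$.
\end{theorem}
\begin{proof}
Let $x$ be a closed-loop solution with $w=0$ and with $x_0=\delta$, a small positive constant. Since $x\ge0$ and $x(t)\to0$, we have $f_1(x)\ge-\epsilon(t)x$, where $\epsilon$ is continuous and tends to $0$. Testing \eqref{eq:system} with $\psi_\theta$, for $\Gamma=\Gin$, gives
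\[
\tfrac d{dt}\langle x,\psi_\theta\rangle\ge-(\lambda_\theta+\epsilon(t))\langle x,\psi_\theta\rangle+\int_{\Gin}(\theta x+u)\psi_\theta .
\]
Drop $\theta x$, integrate over $[0,t]$ and let $\theta\to\infty$. By Lemma~\ref{lem:eigen},
\[
\langle x(t),\psi_\infty\rangle\ge\exp\Big(-\lin t-\int_0^t\epsilon\Big)\langle x_0,\psi_\infty\rangle .
\]
Hence $\omega\le\lin$.

Suppose that $\omega>\lout$. Choose $s$ outside the spectrum of $A$ with $-\omega<s<\min(0,-\lout)$, and take $h,v$ from Lemma~\ref{lem:hidden}. For $\eta>0$, the function $\tilde x=x+\eta e^{st}v$ has the same output as $x$. It solves \eqref{eq:system} with the same input and with the source
\[
w=\eta e^{st}h-\big(f_1(\tilde x)-f_1(x)\big).
\]
Thus $\tilde x$ is also a closed-loop solution. Take $\delta$ small, and then $\eta$ small. Then $\tilde x(0)$ lies in the regulated neighborhood. Since $\partial_xf_1(\cdot,0)=0$, we also have $|f_1(\tilde x)-f_1(x)|\le\eta e^{st}\min h$, so $0\le w\le w_0$. Definition~\ref{def:reg} forces $\tilde x\ge0$. But $e^{-st}\tilde x(t)\to\eta v$, which takes a negative value.
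\end{proof}

To describe $\mathcal A$, consider the proportional inlet law of \cite{PW,Yev2026}, clipped at zero feed:
\begin{equation}\label{eq:clip}
u=-\min(\theta x,\bar u)\quad\text{on }\Gin .
\end{equation}
Let $S^\theta_t$ be the resulting local semiflow for $w=0$, again obtained by contraction in \eqref{eq:mild}. The uncontrolled flow is $S^0_t$. By Lemma~\ref{lem:comparison}, for $x_0\in X_+$ the state $S_t^\theta x_0$ is nonnegative, nondecreasing in $x_0$ and nonincreasing in $\theta$. Let $T_\theta,B_\theta$ be the operators $T,B$ for the coefficient $a+\theta1_{\Gin}$. Along a bounded trajectory, $u+\theta x\ge0$ and $f_1(x)+Lx\ge0$ for some $L$. Variation of constants then gives
\begin{equation}\label{eq:strict}
S_t^\theta x_0\ge e^{-Lt}T_\theta(t)x_0 .
\end{equation}

Adapting \cite{Pouchol2019,Ruiz2020}, we call $v\in X_+\setminus\{0\}$ a \emph{barrier} if it is a steady state of \eqref{eq:system} for $w=0$ and for an input $u_v$ with values in $[-\bar u,0]$, equal to $-\bar u$ where $v$ is positive.

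\begin{proposition}\label{prop:region}
Assume that $\lin>0$.
\begin{itemize}
\item[(i)] A state $x_0\in X_+$ belongs to $\mathcal A$ if, and only if, $S_t^\theta x_0\to0$ for some $\theta$. The set $\mathcal A$ is open in $X_+$, and $0\le x_0\le x_1\in\mathcal A$ implies $x_0\in\mathcal A$.
\item[(ii)] Suppose that each $x_0\in X_+$ lies below some $v\in X_+$ with $S^0_tv\le v$ for all $t\ge0$. Then $\mathcal A=X_+$ if, and only if, there is no barrier.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $\theta_0>0$ with $\lambda_{\theta_0}>0$. The clipping is inactive near $0$, so $0$ is locally exponentially stable for $S^{\theta_0}$. By monotonicity there is $\delta_0>0$ such that, for all $\theta\ge\theta_0$, the origin is stable for $S^\theta$ in $X_+$ and attracts every $x_0\in X_+$ with $\|x_0\|\le\delta_0$.

(i) Trajectories of $S^\theta$ satisfy \eqref{eq:constraints}, which proves sufficiency. Conversely, let $(x,u)$ satisfy \eqref{eq:constraints} with $\|x(t_1)\|\le\delta_0/2$. At inlet points where $S^\theta_tx_0>x+\bar u/\theta$, the input \eqref{eq:clip} equals $-\bar u\le u$. Lemma~\ref{lem:comparison} gives
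\[
0\le S_t^\theta x_0\le x(t)+\bar ue^{Lt}/\theta
\]
as long as $\|S_t^\theta x_0\|\le1+\max_{[0,t_1]}\|x\|$, with $L$ independent of $\theta$. For large $\theta$ the bound therefore holds up to $t_1$, and $\|S^\theta_{t_1}x_0\|\le\delta_0$. Thus $\mathcal A$ is the increasing union of the basins of $0$ for $S^\theta$, $\theta\ge\theta_0$. Each basin is open in $X_+$ and has the stated order property.

(ii) If $v$ is a barrier and $x_0\ge v$, Lemma~\ref{lem:comparison} shows that every solution satisfying \eqref{eq:constraints} stays above $v$. Hence $x_0\notin\mathcal A$.

Suppose now that there is no barrier, and let $S^0_tv\le v$. Then $S_t^\theta v\le v$, so $S_t^\theta v$ is nonincreasing in $t$. By compactness it converges in $X$ to a steady state $v_\theta\le v$. Along a sequence $\theta\to\infty$, the $v_\theta$ converge in $X$ to some $v_\infty$, and their inputs converge weak-$*$. By \eqref{eq:mild}, $v_\infty$ is a steady state. By \eqref{eq:clip}, its input lies in $[-\bar u,0]$ and equals $-\bar u$ where $v_\infty$ is positive. Hence $v_\infty=0$. For some $\theta\ge\theta_0$ we thus have $\|v_\theta\|\le\delta_0$, so $v_\theta=0$ and $v\in\mathcal A$. Part (i) concludes the proof.
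\end{proof}

\section{LINEAR OUTPUT FEEDBACK}\label{sec:linear}
From now on, $\Gin$ and $\Gout$ are partitioned into cells $\Gamma_1,\dots,\Gamma_m$ and $\Sigma_1,\dots,\Sigma_l$ of positive measure. The input takes the value $u_i(t)$ on $\Gamma_i$, and $y_j$ is the mean of $x$ over $\Sigma_j$. A partition is \emph{fine} if its cells have small diameter. The operator $\Pi$ replaces a function on $\Gin$ by its cell means. We look for a controller
\begin{equation}\label{eq:controller}
\dot z=Fz+Gy,\quad u=Hz,\quad z(t)\in\mathbb R^n .
\end{equation}

In this section $f=qx$, and no bound is imposed on $u$. In Lemmas~\ref{lem:carrier}--\ref{lem:realization} we assume that $\lambda_*>0$. Define a row $\beta$, a column $\gamma$ and a matrix $g=C\beta$ by
\[
\beta_i(t,\zeta)=\int_{\Gamma_i}k(t,\zeta,\cdot),\quad
\gamma_j(t,\xi)=\frac1{|\Sigma_j|}\int_{\Sigma_j}k(t,\cdot,\xi).
\]
Their entries are positive, and are $O(t^{-1/2})$ as $t\to0$. For $w=0$,
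\[
x=Tx_0+\beta*u,\quad y=y_0+g*u,\quad y_0=\langle\gamma,x_0\rangle .
\]
If a controller produces $u=Q*y_0$, then $x_0\mapsto x(t)$ has the kernel
\begin{equation}\label{eq:kQ}
k_Q=k+\beta*Q*\gamma .
\end{equation}
We need $k_Q$ to be positive and decaying. The first step is to find nonnegative trajectories that start from rest and return to it.

\begin{lemma}\label{lem:carrier}
For all sufficiently fine partitions, there is $\rho>0$ such that the following statements hold.
\begin{itemize}
\item[(i)] Every $x_0\in X$ is driven asymptotically to $0$ by some cellwise constant input. The same is true for the transposed system actuated on the cells $\Sigma_j$.
\item[(ii)] There are a column $p(t)$ and a row $\tilde p(t)$, with positive constant entries on $[0,1]$, such that $\beta*p\ge0$ and $\tilde p*\gamma\ge0$. The norms $\|\cdot\|_{\infty,\rho}$ of $p$, $\tilde p$, $\beta*p$ and $\tilde p*\gamma$ are finite.
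\end{itemize}
\end{lemma}
\begin{proof}
For $\Gamma=\Gin$, choose $\theta$ and $\rho$ with $0<\rho<\lambda_\theta$. Apply the cellwise constant input $u=e^{-\rho t}-\theta\Pi x$. Then
\[
x=x^\circ+\theta B_\theta*(I-\Pi)x,\quad x^\circ=T_\theta x_0+B_\theta*e^{-\rho t}.
\]
By \textbf{(A)} and \textbf{(B)}, $\|B_\theta\|_{1,\rho}<\infty$. For each $t>0$, continuity of the kernel shows that $\|(I-\Pi)B_\theta(t)\|\to0$ as the cell diameters tend to $0$. By dominated convergence, $\theta\|(I-\Pi)B_\theta\|_{1,\rho}\le1/2$ for fine partitions. Apply $I-\Pi$ to the equation for $x$ and absorb the last term, first on bounded time intervals. This gives
\begin{equation}\label{eq:cells}
\|x-x^\circ\|_{\infty,\rho}\le2\theta\|B_\theta\|_{1,\rho}\|(I-\Pi)x^\circ\|_{\infty,\rho}<\infty ,
\end{equation}
and (i) follows for the direct system.

Now take $x_0=\int_0^1B(t)1\,dt>0$. This state is reached from rest by the input $1$ on $[0,1]$, and it does not depend on the partition. As $t\to\infty$, $e^{\rho t}x^\circ(t)$ tends in $X$ to $\int_0^\infty e^{\rho\tau}B_\theta(\tau)1\,d\tau>0$. So $e^{\rho t}x^\circ$ is continuous and strictly positive on the compact set $[0,\infty]\times\overline\Omega$. For fine partitions, the bound in \eqref{eq:cells} is smaller than its minimum, and hence $x>0$. Let $p$ be the input $1$ on $[0,1]$ followed by this input $u$. Since $\lout>0$, the same argument applies to the transposed system and gives $\tilde p$.
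\end{proof}

Fix such partitions. Since $T(t)$ is compact, the spectral projection $P$ of $A$ for $\operatorname{Re}s\ge0$ has finite rank $N$. If $N=0$, the zero controller is stabilizing and positive, so assume that $N\ge1$. Write $Px=\Phi\langle\Psi,x\rangle$ and $A\Phi=\Phi\Lambda$, where the row $\Phi$ is a real basis of the range of $P$. The entries of the column $\Psi$ are continuous, because $P$ factors through $T(1)$. Put $E(t)=e^{t\Lambda}$ and $C_0=C\Phi$, and let $B_0$ have the columns $\int_{\Gamma_i}\Psi$. Then
\begin{equation}\label{eq:split}
\begin{aligned}
k&=\Phi E\Psi+k_s,& \beta&=\Phi EB_0+\beta_s,\\
\gamma&=C_0E\Psi+\gamma_s,& g&=C_0EB_0+g_s .
\end{aligned}
\end{equation}
For $t\ge1$, the function $k_s(t,\cdot,\xi)=T(t-1)(I-P)k(1,\cdot,\xi)$ decays exponentially, uniformly in $\xi$. After decreasing $\rho$, we have $\rho<1$, $|k_s|\le Me^{-\rho t}$ for $t\ge1$, and finite norms $\|\cdot\|_{1,\rho}$ for $\beta_s,\gamma_s,g_s$. By Lemma~\ref{lem:carrier}(i), $(\Lambda,B_0)$ is stabilizable and $(C_0,\Lambda)$ is detectable. As $\Lambda$ has no stable eigenvalue, these pairs are controllable and observable.

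Let $\sigma=\rho/2$ and $e_\sigma(t)=e^{-\sigma t}$. Let $\mathcal Y$ be the Banach space of continuous $m\times l$ matrix functions with $\|Q\|_{\infty,\sigma}<\infty$. For $Q\in\mathcal Y$, set
\[
R_1=E*B_0Q,\quad R_2=QC_0*E,\quad R_3=R_1C_0*E .
\]
Let $\mathcal Q$ be the set of $Q$ for which $R_1,R_2,E+R_3$ tend to $0$ at infinity. Let $\mathcal N$ be the set of $Q$ for which $R_1,R_2,R_3$ do so.

\begin{lemma}\label{lem:affine}
There is a bounded linear map $\mathcal L$ from $\mathcal Y$ to a finite-dimensional space such that $\mathcal N=\ker\mathcal L$ and $\mathcal Q$ is a level set of $\mathcal L$. For $Q\in\mathcal Q$, the functions $R_1$, $R_2$, $\beta*Q$, $Q*\gamma$, $Q*g$ are $O(e^{-\sigma t})$, and so is $k_Q$ for $t\ge1$. Moreover,
\begin{equation}\label{eq:N}
\|\beta*Q*\gamma\|_{\infty,\sigma}\le M\|Q\|_{\infty,\sigma},\qquad Q\in\mathcal N .
\end{equation}
All these bounds are uniform in $\zeta,\xi$.
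\end{lemma}
\begin{proof}
The matrix $E(-t)$ grows at most polynomially as $t\to\infty$. If $\|h\|_{\infty,\sigma}<\infty$, we can therefore write $E*h=E\mu(h)+Jh$, where
\[
\mu(h)=\int_0^\infty\! E(-\tau)h(\tau)d\tau,\quad Jh(t)=-\!\int_t^\infty\! E(t-\tau)h(\tau)d\tau .
\]
Both $\mu$ and $J$ are bounded for $\|\cdot\|_{\infty,\sigma}$. Similarly $h*E=\mu'(h)E+J'h$. A product of $E(t)$ with a constant matrix tends to $0$ only if that matrix is $0$. Hence, with
\[
\mathcal LQ=\big(\mu(B_0Q),\ \mu'(QC_0),\ \mu'(J(B_0Q)C_0)\big),
\]
we have $\mathcal N=\ker\mathcal L$ and $\mathcal Q=\{\mathcal LQ=(0,0,-I)\}$. On either set, the three defining functions are bounded by $M\|Q\|_{\infty,\sigma}e^{-\sigma t}$. By \eqref{eq:split},
\[
\beta*Q*\gamma=\Phi R_3\Psi+\Phi R_1*\gamma_s+\beta_s*R_2\Psi+\beta_s*Q*\gamma_s ,
\]
which gives \eqref{eq:N} and the bound on $k_Q$. Finally, $\beta*Q=\Phi R_1+\beta_s*Q$, $Q*\gamma=R_2\Psi+Q*\gamma_s$ and $Q*g=R_2B_0+Q*g_s$.
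\end{proof}

The next lemma provides positivity that survives approximation.

\begin{lemma}\label{lem:interior}
There is $Q_1\in\mathcal Q$ such that $e^{\sigma t}Q_1(t)$ has a limit at infinity, and $k_Q>0$ for all $Q\in\mathcal Q$ sufficiently close to $Q_1$ in $\mathcal Y$.
\end{lemma}
\begin{proof}
Choose $F_0,L_0$ such that $\Lambda+B_0F_0$ and $\Lambda+L_0C_0$ have their spectra in $\operatorname{Re}s<-1$. Let $W_F(s),W_L(s)$ be their resolvents, and put $Z_0=L_0(I+C_0W_LL_0)$. Consider the function with Laplace transform $-F_0W_FZ_0$. By the resolvent identity, the corresponding $R_1$, $R_2$ and $E+R_3$ have the transforms
\[
W_LL_0-W_FZ_0,\ \ -F_0W_FL_0C_0W_L,\ \ (I-W_FL_0C_0)W_L .
\]
This function thus belongs to $\mathcal Q$. For any $m\times l$ matrix $Z_1$, the function with transform $\det(s-\Lambda)^2(s+1)^{-2N-1}Z_1$ belongs to $\mathcal N$ and has initial value $Z_1$. Adding the two, we obtain $Q_0\in\mathcal Q$ such that $e^{\sigma t}Q_0(t)\to0$ and all entries of $Q_0(0)$ equal $2$. Fix $t_0\in(0,1]$ such that all entries of $Q_0$ are at least $1$ on $[0,t_0]$.

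Next let $Q_c=p*e_\sigma*\tilde p$. It is nonnegative on $[0,1]$, and $e^{\sigma t}Q_c(t)$ has a limit because $\sigma<\rho$. The functions $E*B_0p=\langle\Psi,\beta*p\rangle$ and $\tilde pC_0*E=\langle\tilde p*\gamma,\Phi\rangle$ decay exponentially, so $Q_c\in\mathcal N$. All three factors in
\[
\beta*Q_c*\gamma=(\beta*p)*e_\sigma*(\tilde p*\gamma)
\]
are nonnegative. For $t\ge t_0$, this convolution is therefore at least
\[
e^{-\sigma t}\int_0^{t_0/2}(\beta*p)(\tau,\zeta)\,d\tau\int_0^{t_0/2}(\tilde p*\gamma)(\tau,\xi)\,d\tau .
\]
Both integrals are continuous and strictly positive on $\overline\Omega$. On the other hand, $|k_{Q_0}|\le Me^{-\sigma t}$ for $t\ge t_0$. For large $\kappa$, the function $Q_1=Q_0+\kappa Q_c$ thus satisfies $k_{Q_1}\ge e^{-\sigma t}$ for $t\ge t_0$.

Let $Q\in\mathcal Q$ be close to $Q_1$. For $t\ge t_0$, we have $k_Q>0$ by \eqref{eq:N} applied to $Q-Q_1$. On $[0,t_0]$ the entries of $Q$ are positive, so there $k_Q\ge k>0$ by \eqref{eq:kQ}.
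\end{proof}

\begin{lemma}\label{lem:realization}
Arbitrarily close to $Q_1$ there is $Q^\sharp\in\mathcal Q$ with the following property. Some controller \eqref{eq:controller} makes the closed loop exponentially stable on $X\times\mathbb R^n$, and produces $u=Q^\sharp*y_0$ when $z(0)=0$ and $w=0$.
\end{lemma}
\begin{proof}
By the Weierstrass theorem in the variable $e^{-t}$, finite sums $\sum_{j\ge0}Z_je^{-(\sigma+j)t}$ with matrix coefficients are dense in the subspace of $\mathcal Y$ where $e^{\sigma t}Q(t)$ has a limit. The two spaces have the same finite-dimensional image under $\mathcal L$. Correcting an approximation of $Q_1$ by a linear right inverse of $\mathcal L$, we obtain such a sum $Q\in\mathcal Q$ as close to $Q_1$ as we wish. Fix it.

The functions $e^{-jt}$, $j\ge1$, span a dense subspace for $\|\cdot\|_{1,\rho}$. Approximate $g_s$ by a matrix combination $\tilde g_s$ of them, and let $\Delta_g=g_s-\tilde g_s$. After a small change of the coefficient of $e^{-t}$, we may assume that $\int_0^\infty e^{\sigma t}\Delta_g(t)\,dt=0$. Then
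\[
\|\Delta_g*e_\sigma\|_{1,\sigma}=\int_0^\infty\Big\|\int_t^\infty e^{\sigma\tau}\Delta_g(\tau)d\tau\Big\|dt\le M\|\Delta_g\|_{1,\rho}.
\]
The other exponentials in $Q$ have finite norm $\|\cdot\|_{1,\sigma}$. Hence $\|\Delta_g*Q\|_{1,\sigma}$ can be made arbitrarily small, and
\[
Q^\sharp=\sum_{j\ge0}Q*(\Delta_g*Q)^{*j}
\]
is arbitrarily close to $Q$ in $\mathcal Y$. We have $Q^\sharp-Q=Q*Z*Q$, where $Z=\sum_{j\ge0}(\Delta_g*Q)^{*j}*\Delta_g$ and $\|Z\|_{1,\sigma}<\infty$. The three functions attached to this difference are $R_1*Z*Q$, $Q*Z*R_2$ and $R_1*Z*R_2$, where $R_1,R_2$ are those of $Q$. They are $O(te^{-\sigma t})$, so $Q^\sharp\in\mathcal Q$.

Let $\tilde g=C_0EB_0+\tilde g_s$ and define the controller by
\[
u=Q*(y-\tilde g*u).
\]
This means $u=K*y$, where $K$ has a strictly proper rational Laplace transform. Let \eqref{eq:controller} be a minimal realization of it. For any signal $y_0$, the loop equation $u=K*(y_0+g*u)$ is equivalent to $u=Q*y_0+Q*\Delta_g*u$. Its unique solution is $u=Q^\sharp*y_0$.

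It remains to prove stability for arbitrary $z(0)$. Choose $J_1,J_2$ with $F-GJ_1$ and $F-J_2H$ Hurwitz. Put $z_1=e^{t(F-GJ_1)}z(0)$, $d_1=J_1z_1$ and $d_2=Hz_1$. The equation for $z-z_1$ shows that $u=K*(y+d_1)+d_2$. Therefore
\begin{align*}
u&=d_2+Q^\sharp*(y_0+d_1+g*d_2),\\
x&=\langle k_{Q^\sharp},x_0\rangle+\beta*Q^\sharp*d_1+(\beta+\beta*Q^\sharp*g)*d_2 .
\end{align*}
The entries of $\beta+\beta*Q^\sharp*g$ are $\int_{\Gamma_i}k_{Q^\sharp}(t,\zeta,\cdot)$, and $k_{Q^\sharp}-k$ is bounded for $t\le1$. By Lemma~\ref{lem:affine}, $x$, $u$ and $y$ decay exponentially, with bounds proportional to $\|x_0\|+|z(0)|$. So does $z$, because $\dot z=(F-J_2H)z+Gy+J_2u$.
\end{proof}

\begin{theorem}\label{th:linear}
Let $f=qx$, with no bound on the input, and let $\omega<\lambda_*$. For all sufficiently fine partitions there is a controller \eqref{eq:controller} such that the closed-loop semigroup on $X\times\mathbb R^n$ has growth bound less than $-\omega$, and $x\ge0$ whenever $x_0\ge0$, $w\ge0$ and $z(0)=0$.
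\end{theorem}
\begin{proof}
Replacing $q$ by $q+\omega$ replaces $\lambda_*$ by $\lambda_*-\omega>0$. For this shifted plant, Lemmas~\ref{lem:interior} and~\ref{lem:realization} give an exponentially stable loop in which $x_0\mapsto x(t)$ has a positive kernel. By Duhamel's formula, a source $w\ge0$ adds a nonnegative term to $x$. The controller $(F-\omega I,G,H)$, applied to the original plant, gives the same semigroup multiplied by $e^{-\omega t}$.
\end{proof}

\begin{remark}
The controller starts from $z(0)=0$ whatever $x_0$ is, and its state has no sign constraint. The impossibility results recalled in \cite{PW} require positivity for all nonnegative initial states of both plant and observer, so they do not apply here.
\end{remark}

\section{NONLINEAR OUTPUT FEEDBACK}\label{sec:nonlinear}
We return to a general $f$ and to both constraints \eqref{eq:constraints}. The remainder $f_1$ may be negative. We compensate by designing for a slightly larger consumption rate.

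\begin{lemma}\label{lem:local}
Let $0<\omega<\lambda_*$. For all sufficiently fine partitions, there are $\delta>0$ and a controller \eqref{eq:controller}, with $z(0)=0$, that positively regulates $\{0\le x_0\le\delta\}$ at rate $\omega$, with $w_0=\delta$.
\end{lemma}
\begin{proof}
Take $\omega<\omega'<\lambda_*$. Theorem~\ref{th:linear} gives $(F,G,H)$ for which the linear closed-loop semigroup has norm at most $Me^{-\omega't}$. Let $\epsilon=(\omega'-\omega)/(2M)$ and use the controller $(F-\epsilon I,G,H)$. With the potential $q-\epsilon$, it gives the same semigroup multiplied by $e^{-\epsilon t}$.

Choose $\delta_1>0$ with $|f_1(\zeta,x)|\le\epsilon x$ for $0\le x\le\delta_1$. Let $\hat x=\min(x_+,\delta_1)$, and force the last linear loop with the source $\epsilon\hat x+f_1(\hat x)+w$. This source is globally Lipschitz in $x$ and lies between $0$ and $2\epsilon|x|+w$. The solution is therefore global and $x\ge0$. By Gronwall's inequality,
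\[
\|x(t)\|+|z(t)|\le Me^{-\omega t}\|x_0\|+Mw_0/\omega .
\]
For small $\delta$ this gives $x\le\delta_1$ and $u\ge-\bar u$. Then $\hat x=x$, so $x$ is the unique closed-loop solution of \eqref{eq:system}.
\end{proof}

For larger initial states we use unique continuation \cite{Saut1987} in the following form. Let $\mathcal O$ be open and connected, and let $h$, locally in $\mathrm L^2_t\mathrm H^2_\zeta$, solve $\partial_th=D\Delta h-V\cdot\nabla h+\tilde qh$ on $(0,\tau)\times\mathcal O$ with $V,\tilde q$ bounded. If $h$ vanishes on $(0,\tau)\times\mathcal O'$ for some nonempty open $\mathcal O'\subset\mathcal O$, then $h=0$.

\begin{lemma}\label{lem:observe}
If $S^0_tv$ and $S^0_tv'$ exist and agree on $\Gout$ for $0\le t\le\tau$, where $\tau>0$, then $v=v'$.
\end{lemma}
\begin{proof}
The difference $h$ solves a linear equation of the above form, with $D\partial_\nu h+ah=0$. Let $\mathcal B$ be a ball centered on $\Gout$ with $\mathcal B\cap\partial\Omega\subset\Gout$. Since $h=0$ on $\Gout$, its extension by zero is a weak solution on $\mathcal O=\Omega\cup\mathcal B$. It has the required interior regularity and vanishes on $\mathcal B\setminus\overline\Omega\neq\emptyset$. Hence $h=0$ for $0<t<\tau$, and at $t=0$ by continuity.
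\end{proof}

A \emph{controller with start-up} operates in three stages, with fixed switching times. It first applies $u=0$ and stores a vector $Y$ of finitely many output samples. It then applies a finite sum $\sum_j\chi_j(Y)u^j(t)$, where the $\chi_j$ are smooth and the $u^j$ are fixed continuous cellwise constant inputs. Finally it runs \eqref{eq:controller} from $z=0$. Such a controller is causal and finite-dimensional. We can now prove the main result.

\begin{theorem}\label{th:main}
Let $0<\omega<\lambda_*$, let $\mathcal K^+\subset\mathcal A$ be compact in $X$, and let
\[
\mathcal K=\{x_0\in X_+:\ x_0\le x_1\text{ for some }x_1\in\mathcal K^+\}.
\]
There are finite partitions of $\Gin$ and $\Gout$, and a controller with start-up, that positively regulate $\mathcal K$ at rate $\omega$.

Consequently, if $\lambda_*>0$, the union of the positively regulated sets is $\mathcal A$, and the supremum of the rates achievable near $0$ is $\lambda_*$. This holds both for arbitrary laws with outputs \eqref{eq:output} and for finite-dimensional controllers.
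\end{theorem}
\begin{proof}
Fix partitions, a controller and $\delta$ from Lemma~\ref{lem:local}. This controller can also be implemented on any refinement of the partitions. We must bring $\mathcal K$ into $\{0\le x\le\delta\}$ within the constraints.

\emph{Step 1: waiting.} Since $\mathcal A$ is open in $X_+$, there is $\tau>0$ with $S^0_{2\tau}\mathcal K^+\subset\mathcal A$. By comparison, the uncontrolled trajectories from $\mathcal K$ are uniformly bounded on $[0,2\tau]$. The closure $\mathcal M$ of $S^0_\tau\mathcal K$ is therefore compact, and each of its elements lies below an element of $S^0_\tau\mathcal K^+$. For $v\in\mathcal M$, put $v^\tau=S^0_\tau v$. By Proposition~\ref{prop:region}(i), these states form a compact subset of $\mathcal A$. By \eqref{eq:strict}, each is either zero or strictly positive.

\emph{Step 2: steering a known state.} The basins of the flows $S^\theta$, $\theta\ge\theta_0$, are open and increase to $\mathcal A$. One of them therefore contains all the $v^\tau$. Since $0$ is stable, attraction is uniform on compact sets, and there is $t_1$ with $\|S^\theta_{t_1}v^\tau\|\le\delta/2$ for all $v\in\mathcal M$.

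Choose $b>0$ such that uncontrolled trajectories starting with norm at most $3b$ have norm at most $\delta/2$ on $[0,t_1]$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,2b]$ and to $1$ on $[3b,\infty)$. Set
\[
U(v)(t)=-\chi(\|v^\tau\|)\min(\theta S^\theta_tv^\tau,\bar u)\quad\text{on }\Gin .
\]
The map $U$ is continuous from $\mathcal M$ to $C([0,t_1]\times\overline{\Gin})$, and $-\bar u\le U\le0$. The trajectory from $v^\tau$ under the input $U(v)$ equals $S^\theta_tv^\tau$ if $\|v^\tau\|\ge3b$. Otherwise it lies between $S^\theta_tv^\tau$ and $S^0_tv^\tau$. In both cases it ends with norm at most $\delta/2$. By \eqref{eq:strict}, it is strictly positive if $v^\tau\ne0$. Compactness and continuous dependence give $\epsilon>0$ with the following property.
\begin{itemize}
\item[\textbf{(C)}] If the initial state, input and source are uniformly within $\epsilon$ of $v^\tau$, $U(v)$ and $0$, then the solution exists on $[0,t_1]$ and ends with norm at most $\delta$. If also $\|v^\tau\|\ge b$, it stays positive.
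\end{itemize}
Refine the inlet partition so that $|(I-\Pi)U(v)|\le\epsilon/2$ for all $v\in\mathcal M$.

\emph{Step 3: measuring.} Map $v\in\mathcal M$ to the trace of $S^0_tv$ on $[0,\tau]\times\overline{\Gout}$. This map is continuous and, by Lemma~\ref{lem:observe}, injective. Its inverse is thus uniformly continuous. So there is $\eta>0$ such that
\begin{equation}\label{eq:close}
\|v^\tau-v'^\tau\|\le b,\qquad|U(v)-U(v')|\le\epsilon/2
\end{equation}
whenever the traces of $v$ and $v'$ differ by at most $4\eta$. Let $Y(v)$ list the outlet cell means of $S_t^0v$ at finitely many times in $[0,\tau]$. The traces are equicontinuous. With a fine enough outlet partition and enough sampling times, $|Y(v)-Y(v')|_\infty\le3\eta$ therefore implies \eqref{eq:close}.

Choose finitely many $v_j\in\mathcal M$ such that the $Y(v_j)$ form an $\eta/2$-net of $Y(\mathcal M)$. Choose smooth $\chi_j\ge0$, supported within $2\eta$ of $Y(v_j)$, whose sum is $1$ within distance $\eta$ of $Y(\mathcal M)$.

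\emph{Step 4: the controller.} Apply $u=0$ on $[0,2\tau]$, and record $Y$ at the sampling times shifted by $\tau$. Then apply
\[
u(2\tau+t)=\sum_j\chi_j(Y)\,\Pi U(v_j)(t),\qquad0\le t\le t_1,
\]
and switch to the controller of Lemma~\ref{lem:local}.

Let $x_0\in\mathcal K$, $v=S^0_\tau x_0$ and $0\le w\le w_0\le\min(\epsilon,\delta)$. On $[0,2\tau]$ we have $x\ge0$. If $w_0$ is small enough, independently of $x_0$, then $\|x(2\tau)-v^\tau\|\le\epsilon$ and $|Y-Y(v)|_\infty\le\eta$. Every $j$ with $\chi_j(Y)\ne0$ then satisfies \eqref{eq:close} with $v'=v_j$. Hence the second-stage input lies in $[-\bar u,0]$ and is within $\epsilon$ of $U(v)$. If $\|v^\tau\|\ge b$, the state stays positive by \textbf{(C)}. If $\|v^\tau\|<b$, these indices satisfy $\|v_j^\tau\|\le2b$, so $u=0$ and again $x\ge0$. In both cases \textbf{(C)} gives $\|x(2\tau+t_1)\|\le\delta$, and Lemma~\ref{lem:local} applies from then on.

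Finally let $w=0$. If $\|x_0\|$ is below a fixed threshold, then $\|v^\tau\|<b$. The input then vanishes until the last switch, and $\|x(t)\|\le M\|x_0\|$ on $[0,2\tau+t_1]$. Above that threshold the same bound holds, because the trajectories are uniformly bounded. Lemma~\ref{lem:local} gives the exponential estimate. The last assertions of the theorem follow from Theorem~\ref{th:limit} and the definition of $\mathcal A$.
\end{proof}

\section{APPLICATION TO THE TUBULAR REACTOR}\label{sec:reactor}
Consider \eqref{eq:reactor} with $r\in C^1(\mathbb R)$ and $r>0$ on $(0,\infty)$. It has the form \eqref{eq:system} with $D=1/Pe$, $V=1$, $a(0)=1$, $a(1)=0$ and $f=r(\bar c)-r(\bar c+x)$. Here $\Gin=\{0\}$ and $\Gout=\{1\}$, so the controllers above use only $c_{in}$ and $c(1,t)$.

For $\eta>0$, let $P_\eta$ solve
\[
P''=Pe\,(P'+r(P)),\quad P(1)=\eta,\quad P'(1)=0 .
\]
Define the shooting function $\Theta(\eta)=P_\eta(0)$ on the open set of $\eta$ for which $P_\eta$ exists on $[0,1]$. With $\varrho=e^{-Pe\,\zeta}$, we have $(\varrho P')'=Pe\,\varrho\,r(P)$, so $P_\eta'<0$ on $[0,1)$. Each $P_\eta$ is a steady profile, whose feed is
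\begin{equation}\label{eq:feed}
P_\eta(0)-\frac{P_\eta'(0)}{Pe}=\eta+\int_0^1r(P_\eta)>0 .
\end{equation}

\begin{theorem}\label{th:reactor}
Let $\bar c=P_{\bar\eta}$.
\begin{itemize}
\item[(i)] A neighborhood of $0$ in $X_+$ can be positively regulated from the outlet measurement, at some positive rate, if, and only if, $\Theta'(\bar\eta)>0$. A controller \eqref{eq:controller} then suffices.
\item[(ii)] Suppose that $\Theta'(\bar\eta)>0$. Every bounded subset of $X_+$ can be positively regulated if, and only if, there is no $\eta>\bar\eta$ with $\Theta(\eta)=\Theta(\bar\eta)$. A controller with start-up then suffices, at any rate in $(0,\lambda_*)$.
\item[(iii)] If $r(c)=r_0c$, then
\[
\lin=\lout=r_0+\frac{Pe}4+\frac{\mu^2}{Pe},
\]
where $\mu\in(\pi/2,\pi)$ solves $\tan\mu=-2\mu/Pe$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Theorem~\ref{th:limit} and Lemma~\ref{lem:local}, it is enough to show that $\lout>0$, and that $\lin>0$ exactly when $\Theta'(\bar\eta)>0$. The functions $v_1=-\bar c'$ and $v_2=\partial_\eta P_\eta|_{\bar\eta}$ solve $v''=Pe\,(v'+r'(\bar c)v)$. For such a solution $v$, and for a principal eigenpair $(\lambda,\varphi)$ of either Dirichlet problem, Green's formula gives
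\begin{equation}\label{eq:green}
Pe\,\lambda\int_{\zeta_0}^1\varrho v\varphi=\big[\varrho(\varphi v'-v\varphi')\big]_{\zeta_0}^1 .
\end{equation}
For the outlet problem, $\varphi(1)=0$ and $\varphi'(0)=Pe\,\varphi(0)>0$. Take $v=v_1$ and $\zeta_0=0$. The right-hand side equals $Pe\,\varphi(0)r(\bar c(0))>0$, so $\lout>0$.

For the inlet problem, $\varphi(0)=\varphi'(1)=0$ and $\varphi'(0)>0$. We have $v_2(1)=1$, $v_2'(1)=0$ and $v_2(0)=\Theta'(\bar\eta)$. The weighted Wronskian $\varrho(v_2'v_1-v_2v_1')$ is the constant $\varrho(1)\bar c''(1)>0$, so $v_2/v_1$ increases on $[0,1)$. If $v_2(0)>0$, then $v_2>0$. With $v=v_2$ and $\zeta_0=0$, the right-hand side of \eqref{eq:green} is $v_2(0)\varphi'(0)>0$, so $\lin>0$. If $v_2(0)\le0$, let $\zeta_0$ be the largest zero of $v_2$. The right-hand side is then $-(\varrho\varphi v_2')(\zeta_0)\le0$, so $\lin\le0$.

(ii) By the maximum principle, $c\le R$ is invariant for the uncontrolled reactor when $R\ge\bar u$. Hence $v=R-\bar c$ satisfies $S_t^0v\le v$, and Proposition~\ref{prop:region}(ii) applies. In view of Theorem~\ref{th:main}, it remains to identify the barriers. A barrier has the form $v=P_\eta-\bar c$ with $\eta>\bar\eta$. Its feed is positive by \eqref{eq:feed}, so $v(0)=0$. This means $\Theta(\eta)=\Theta(\bar\eta)$.

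Conversely, suppose that this equality holds with $\eta>\bar\eta$. In the plane $(P,-P')$, the two profiles are graphs over $[\eta,\Theta(\eta)]$ and $[\bar\eta,\Theta(\eta)]$. They do not meet, by uniqueness for the differential equation, and the first is the lower one at $P=\eta$. Hence $v=P_\eta-\bar c$ has a positive derivative at each of its zeros. Its only zero is therefore $\zeta=0$, and $v\ge0$. Its input $-v'(0)/Pe$ is negative, and exceeds $-\bar u$ by \eqref{eq:feed}. Thus $v$ is a barrier.

(iii) The positive eigenfunctions are $e^{Pe\,\zeta/2}\sin(\mu\zeta)$ and $e^{Pe\,\zeta/2}\sin(\mu(1-\zeta))$. In both cases the remaining boundary condition reads $Pe\sin\mu+2\mu\cos\mu=0$.
\end{proof}

\begin{remark}
(i) For the values $Pe=2$, $r_0=1$ used in \cite{PW}, the uncontrolled decay rate is about $2.35$, while $\lambda_*\approx3.56$.\\
(ii) If $r$ is nondecreasing and $\eta>\bar\eta$, then $P_\eta-\bar c$ is nonincreasing, so $\Theta(\eta)-\Theta(\bar\eta)\ge\eta-\bar\eta$. The conditions in (i) and (ii) of Theorem~\ref{th:reactor} then hold for every $\bar\eta$.\\
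(iii) Unstable profiles are covered as well. Suppose that $r'(\bar\eta)<-1$, as may happen with substrate inhibition. As $Pe\to0$, we have $\bar c\to\bar\eta$ and $\Theta'(\bar\eta)\to1$. The uncontrolled principal eigenvalue is at most the Rayleigh quotient $(1+\int\varrho\,r'(\bar c))/\int\varrho$, which tends to $1+r'(\bar\eta)<0$. For small $Pe$, the profile is thus unstable and can be positively regulated.
\end{remark}

\section{CONCLUDING REMARKS}\label{sec:conclusion}
We have determined the limits of positive regulation, in the sense of Definition~\ref{def:reg}, for scalar semilinear equations around a profile with positive feed. Regulation near the profile is possible exactly when $\lambda_*>0$. In that case the supremal rate is $\lambda_*$, the largest region is the open-loop region $\mathcal A$, and finite-dimensional output feedback approaches both at once. For the tubular reactor $\lout$ is always positive, so measuring only the outlet never prevents regulation.

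We have not decided when the rate $\lambda_*$ itself is attained. The proofs also give no bound on the controller order, on the number of cells or on the constant $M$ in Definition~\ref{def:reg}. Such bounds would be needed for practical design. Coupled mass and energy balances, for which the comparison principle fails, are a further open case.

\end{document}
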